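# Pure Exploration in Multinomial Logit Bandit Needs Almost No Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether it helps to test many items at once in the Multinomial Logit Bandit (MNL-bandit) when the tests must be scheduled in advance. If the schedule ignores the rewards, it does not: singletons are minimax optimal. If the schedule may use the rewards, one batch comes within a factor $O(\ln(N/K))$ of every sequential algorithm, even for unbounded preferences. Here $N$ is the number of items and $K\le N/4$ is the capacity. More generally, we determine the pull complexity up to an absolute constant for every number of batches and every test size up to $K$.

## 1 Introduction

An instance of MNL-bandit consists of $N$ items. Item $i$ has a known reward $r_i\in(0,1]$ and an unknown preference $v_i\ge0$. Write $v(S)=\sum_{i\in S}v_i$. A *pull* of an assortment $S\subseteq[N]$ returns an item $i\in S$, or the no-purchase outcome $0$, with probabilities
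$$p_i(S)=\frac{v_i}{1+v(S)},\qquad p_0(S)=\frac1{1+v(S)}.$$

**Definition 1 (expected reward).** Let $R(S,\mathbf v)=\sum_{i\in S}r_ip_i(S)$. For a capacity $K\le N$, let $\theta_{\mathbf v}=\max_{|S|\le K}R(S,\mathbf v)$, and let $S_{\mathbf v}$ be a maximizer of smallest cardinality. An assortment $S$ is *$\epsilon$-optimal* if $|S|\le K$ and $R(S,\mathbf v)\ge\theta_{\mathbf v}-\epsilon$.

Karpov and Zhang [10] gave two algorithms for finding the best assortment. The first pulls singletons and can be run in batches. The second has a better pull complexity. It partitions the items arbitrarily into blocks of size $K$ and pulls each block until a no-purchase occurs. They remark that this procedure is sequential by nature.

This leaves a question: *is adaptivity the price of learning from large assortments?* There is a reason to suspect so. A popular item hides the other items shown with it, and a schedule fixed in advance does not know which items are popular.

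**Batch Complexity.** To state the question precisely, we separate the size of the tests from the capacity.

**Definition 2 (batched algorithm).** A *$B$-batch algorithm with test size $m$* submits $B$ lists of pulls, each pull containing at most $m$ items. A list may depend on the rewards, on private randomness, and on the outcomes of earlier lists. A one-batch algorithm is *reward-blind* if its list does not depend on the rewards. Its final answer may still depend on them.

An algorithm is *$(\epsilon,\delta)$-correct* if on every instance it returns an $\epsilon$-optimal assortment with probability at least $1-\delta$. Its *pull complexity* is the largest number of pulls it can make. Let $\ln^{(0)}x=x$ and $\ln^{(b+1)}x=\max\{1,\ln(\ln^{(b)}x)\}$.

**Our Results.** Let $1\le m\le K\le N/4$, $\epsilon\le1/32$ and $\delta\le1/10$. For every $B\ge1$, the optimal pull complexity of an $(\epsilon,\delta)$-correct $B$-batch algorithm with test size $m$ is
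$$\Theta\left(\frac{N}{m\epsilon^2}\Big(K\ln^{(B)}\frac NK+\ln\frac1\delta\Big)\right),\tag{1}$$
with absolute constants (Theorems 4, 8 and 10). The upper bounds allow arbitrary preferences, and the lower bounds hold under the usual convention $v_i\in(0,1]$.

For $m=K$ and constant $\delta$, one batch costs $\Theta(N\ln(N/K)/\epsilon^2)$, and $\log^*(N/K)$ batches reach the sequential optimum $\Theta(N/\epsilon^2)$. Tests of size $m$ save a full factor $m$ however few batches are allowed.

In one batch this saving requires the rewards. For $N\ge8K$, the optimal reward-blind pull complexity is (1) with $B=m=1$, whatever test size is permitted (Theorem 11).

**Example 1.** Let $m=K=N/8$ and $\delta=1/10$. Every reward-blind schedule needs $\Omega(N^2/\epsilon^2)$ pulls. Our one-batch schedule needs $O(N/\epsilon^2)$, and no sequential algorithm improves on it by more than a constant factor.

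### 1.1 Related Work

The bounds in [10] are instance-sensitive, while ours are worst-case. The best earlier bound we know for finding an $\epsilon$-optimal assortment is due to Yang [15]. In the worst case it is $\tilde O(NK+N/\epsilon^2)$, including a factor $\ln(N/\delta)$. It assumes $v_i\le1$ and uses $O(\ln(1/\epsilon))$ phases built from sequential epochs in the style of [2]. Our one-batch bound already removes the term $NK$, the assumption on $\mathbf v$, and the adaptivity. The fixed test assortments of Sauré and Zeevi [14] need $\tilde O(KN/\Delta^2)$ pulls when the gap $\Delta$ between the two best assortments is known (see [10]). Theorem 4 with $\epsilon=\Delta/2$ saves a factor $K$.

The closest work on tests chosen in advance is by Ahmadnejadsaein, Bennouna and El Housni [3]. They allow unbounded preferences and have no capacity constraint. They characterize the limiting regret for a given number of distinct test assortments, and attain it with nested reward-ordered sets. Such sets also underlie the sequential uncapacitated policy of [5]. We use them inside each block. What we add is that uniformly spaced thresholds sample every item often enough for the capacitated problem, where the best assortment need not be reward-ordered.

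Lee and Oh [11] compute G-optimal designs at a parameter estimated in a warm-up phase. Fixed designs for estimating a whole choice model are studied in [6, 16]. Dong et al. [7] limit the number of switches in regret minimization.

Iterated-logarithm tradeoffs between rounds and samples were established for multi-armed bandits by Agarwal et al. [1]; see also [9]. Our schedule of rounds follows that work, and for $K=1$ formula (1) is the familiar tradeoff. Our estimator is the rank-breaking ratio (see [8, 13]) with a floor on its denominator. Our hard instances build on those of Chen and Wang [4].

## 2 Preliminaries

We write $\theta=\theta_{\mathbf v}$, and $\mathbf u\preceq\mathbf v$ if $u_i\le v_i$ for all $i$. The first two facts are standard [10, 12].

**Observation 1.** *For every real $y$, $R(S,\mathbf v)\ge y$ if and only if $\sum_{i\in S}(r_i-y)v_i\ge y$, and likewise for strict inequalities. Every $i\in S_{\mathbf v}$ has $r_i>\theta_{\mathbf v}$.*

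The equivalence follows by clearing the denominator. An item with $r_i\le\theta_{\mathbf v}$ could be deleted from $S_{\mathbf v}$ without decreasing the sum at $y=\theta_{\mathbf v}$, contradicting minimality.

**Corollary 2.** *Suppose $\mathbf u\preceq\mathbf v$, all rewards in $S$ are at least $y$, and $\sum_{i\in S}(r_i-y)u_i\ge y$. Then $R(S,\mathbf v)\ge y$.*

The next lemma is the reason that rewards can replace adaptivity. Items whose rewards are well above $\theta$ cannot be very popular, since otherwise $\theta$ would be larger.

**Lemma 3.** *If $|S|\le K$ and all rewards in $S$ are at least $t\le1$, then $p_0(S)\ge t-\theta$.*

*Proof.* We may assume $t\ge0$. Then $\theta\ge R(S,\mathbf v)\ge t(1-p_0(S))\ge t-p_0(S)$. ∎

## 3 The Basic Algorithm

Our one-batch algorithm is Algorithm 2. It makes one call to SWEEP, which moves a reward threshold across each block at constant speed. The parameter $h$ will be needed in Section 4.

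> **Algorithm 1: SWEEP$(\gamma,L,h)$**, for $0<\gamma\le h\le1$ and $L\ge1$
>
> 1. Set $n=2400L/(h\gamma^2)$ and $M=n\gamma^2/8$.
> 2. Sort the items by reward and cut them into $J=\lceil N/m\rceil$ consecutive blocks of size at most $m$.
> 3. For each block $U$ and each integer multiple $t$ of $1/n$ with $\min_{i\in U}r_i-h<t\le\max_{i\in U}r_i$, pull $\{i\in U:r_i\ge t\}$ once.
> 4. Let $X_i$ count the purchases of $i$. Let $Y_i$ count the no-purchases in pulls containing $i$.
> 5. Return $\hat{\mathbf v}$, where $\hat v_i=X_i/\max\{Y_i,M\}$.

> **Algorithm 2: The one-batch algorithm**, with inputs $\epsilon,\delta$
>
> 1. Set $\gamma=\epsilon/6$ and $L=K\ln(eN/K)+\ln(6/\delta)$.
> 2. Let $\hat{\mathbf v}=\text{SWEEP}(\gamma,L,1)$. Return $S_{\hat{\mathbf v}}$ and $\theta_{\hat{\mathbf v}}$.

An item whose reward exceeds $\theta$ by $g$ is shown alongside $\Omega(ng^2)$ no-purchases in expectation. Its estimation error therefore scales like $1/g$, but Observation 1 multiplies that error by $g$. Items close to $\theta$ may be hidden completely, and the floor $M$ makes us underestimate them. We will show that this costs little.

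**Theorem 4.** *Let $m\le K\le N$ and $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 2 returns an $\epsilon$-optimal assortment and $|\theta_{\hat{\mathbf v}}-\theta|\le\epsilon$. It uses one batch of*
$$O\left(\frac N{m\epsilon^2}\Big(K\ln\frac{eN}K+\ln\frac1\delta\Big)\right)$$
*pulls, involving at most $N$ distinct assortments.*

**Correctness.** We first analyze SWEEP for general $h$. Let $\mu_i=\mathbb E Y_i$, so that $\mathbb E X_i=v_i\mu_i$. Define the deterministic quantities
$$\bar\mu_i=\max\{\mu_i,M\},\quad u_i=\frac{v_i\mu_i}{\bar\mu_i},\quad G_i=\max\{r_i-\theta,\gamma\},\quad \Lambda_i=\frac L{\max\{G_i,h\}}.$$
Then $\mathbf u\preceq\mathbf v$ and $\Lambda_i\ge L$. We treat $\hat{\mathbf v}$ as an estimate of $\mathbf u$.

**Lemma 5.** *For every item, $\bar\mu_i\ge300\Lambda_iG_i^2/\gamma^2$.*

*Proof.* The right side equals $nG_i\min\{G_i,h\}/8$, which is $M$ when $G_i=\gamma$. Otherwise $G_i=r_i-\theta$. Put $w=\min\{G_i,h\}/2$. The block of $i$ is pulled with at least $\lfloor nw\rfloor\ge nw/2$ thresholds in $(r_i-w,r_i]$. Each of these pulls contains $i$ and has no-purchase probability at least $G_i/2$ by Lemma 3. Hence $\mu_i\ge nwG_i/4$. ∎

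**Lemma 6.** *$\theta_{\mathbf u}\ge\theta-2\gamma$.*

*Proof.* If $\mu_i\ge M$ for all $i\in S_{\mathbf v}$, then $R(S_{\mathbf v},\mathbf u)=\theta$. Otherwise fix $i\in S_{\mathbf v}$ with $\mu_i<M$, and let $A$ consist of the items $j$ in its block with $r_j>r_i-\gamma$.

Consider the pulls of this block with thresholds in $(r_i-\gamma,r_i]$. There are at least $n\gamma/2=4M/\gamma$ of them. Each contains $i$ and is a subset of $A$. Their expected number of no-purchases is thus at most $\mu_i<M$.

For $j\in A$, the expected number of purchases of $j$ in these pulls is $v_j$ times the expected number of no-purchases in those that contain $j$. It is therefore at most $v_j\min\{\mu_j,M\}=Mu_j$. Summing over all outcomes gives $4M/\gamma\le M(1+u(A))$. Since $|A|\le K$ and $r_i>\theta$,
$$\theta_{\mathbf u}\ge R(A,\mathbf u)\ge(r_i-\gamma)\Big(1-\frac1{1+u(A)}\Big)\ge r_i-\gamma-\frac\gamma4\ge\theta-2\gamma.\qquad∎$$

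Call item $i$ *steady* if $\big|\bar\mu_i/\max\{Y_i,M\}-1\big|\le\gamma/(9G_i)$. Call a set $S$ *$s$-accurate at level $z$* if
$$\Big|\sum_{i\in S}(r_i-z)(\hat v_i-u_i)\Big|\le2\gamma\,u(S)+\gamma s.$$
The following concentration bound is proved in Appendix A.

**Lemma 7.** *(a) Item $i$ is unsteady with probability at most $2e^{-\Lambda_i}$.*

*(b) Fix $z\ge\theta-8\gamma$, $s>0$, and a set $S$ whose items satisfy $r_i\ge z$ and $\Lambda_i\ge\Lambda>0$. The probability that all items of $S$ are steady but $S$ is not $s$-accurate at $z$ is at most $2e^{-\Lambda s}$.*

Suppose $z\le\theta-4\gamma$. By Lemma 6, $\theta_{\mathbf u}\ge z+2\gamma$, so all rewards in $S_{\mathbf u}$ exceed $z+2\gamma$. If $S_{\mathbf u}$ is $1$-accurate at $z$, Observation 1 gives
$$\sum_{i\in S_{\mathbf u}}(r_i-z)\hat v_i\ \ge\ \sum_{i\in S_{\mathbf u}}(r_i-z-2\gamma)u_i-\gamma\ \ge\ z.\tag{2}$$

Now consider Algorithm 2, and put $z=\theta-4\gamma$ and $z'=\theta+2\gamma$. There are at most $(eN/K)^K$ sets of size at most $K$, including the singletons. By Lemma 7, the following both hold except with probability $6(eN/K)^Ke^{-L}=\delta$:

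- All items are steady.
- At each of the levels $z$ and $z'$, every set of at most $K$ items with rewards at least that level is $1$-accurate.

On this event (2) gives $\theta_{\hat{\mathbf v}}\ge z$. All rewards in $\hat S=S_{\hat{\mathbf v}}$ therefore exceed $z$, and
$$z\le\sum_{i\in\hat S}(r_i-z)\hat v_i\le\sum_{i\in\hat S}(r_i-z+2\gamma)u_i+\gamma.$$
Corollary 2 with $y=z-2\gamma$ yields $R(\hat S,\mathbf v)\ge\theta-6\gamma=\theta-\epsilon$.

If $\theta_{\hat{\mathbf v}}>z'$, then all rewards in $\hat S$ would exceed $z'$, and
$$z'<\sum_{i\in\hat S}(r_i-z')\hat v_i\le\sum_{i\in\hat S}(r_i-\theta)v_i+\gamma\le\theta+\gamma,$$
a contradiction. Thus $z\le\theta_{\hat{\mathbf v}}\le z'$.

**Pull Complexity.** The reward ranges of the blocks have total length at most $1$. Whenever $h\ge1/J$, the number of pulls in SWEEP is therefore at most
$$n+J(nh+1)=O\big(NL/(m\gamma^2)\big).\tag{3}$$
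A block $U$ produces at most $|U|$ distinct assortments. This proves Theorem 4.

**Running Time.** The pulls of a block are nested, so the $Y_i$ are prefix sums. Apart from reading the outcomes, we need one sort and one computation of $S_{\hat{\mathbf v}}$, which takes polynomial time [12].

## 4 The Improved Algorithm

With more batches we can discard most items cheaply before calling Algorithm 2. One difficulty has no analogue in multi-armed bandits. Items should be ranked by their advantages $(r_i-\theta)v_i$, but a cheap batch locates $\theta$ only to within $\ln(N/K)$ times the desired accuracy. Keeping a fixed fraction of the items for every plausible value of $\theta$ could keep too many.

We handle items in two ways. For rewards close to $\theta$, sweeping a short window is accurate enough that $K$ items per plausible value suffice. For rewards far from $\theta$, we compare only items of nearly equal reward, whose ranking barely depends on $\theta$.

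In each call below, $N$ and $\theta$ refer to the set of items passed to that call. If a step asks for more items than are available, it takes all of them.

> **Algorithm 3: SHORTLIST$(\gamma,\ell,\delta)$**, for $\gamma,\delta\in(0,1)$ and $\ell\ge1$
>
> 1. Set $\omega=\lceil\ln(eN/K)\rceil$ and $L=K(\ell+2)+\ln(14/\delta)$.
> 2. If $\gamma<1/\omega$, set $h=1/\omega$ and obtain an estimate $\hat\theta$ from Algorithm 2 with inputs $(\omega\gamma,\delta/2)$. Otherwise set $h=1$ and $\hat\theta=0$.
> 3. In the same batch, using separate pulls, compute $\hat{\mathbf v}=\text{SWEEP}(\gamma,L,h)$.
> 4. Set $z_0=\hat\theta-(\omega+5)\gamma$ and $Z=\{z_0+k\gamma:k=0,\dots,2\omega+1\}$.
> 5. For each $z\in Z$, among the items with $z\le r_i\le z+1/\omega$, keep the $K$ with the largest $(r_i-z)\hat v_i$.
> 6. Split the items into *classes* by the value of $\lceil\omega^2r_i\rceil$. In each class $c$, keep the $3k_c$ items with the largest $(r_i-z_0)\hat v_i$, where $k_c=K+\lceil e^{-\ell}|c|\rceil$.
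> 7. Return all items kept in Step 5 or Step 6.

> **Algorithm 4: The $B$-batch algorithm**, with inputs $\epsilon,\delta$
>
> 1. Let $q=N/K$. Let $B'$ be the largest $b\le B$ such that $b=1$ or $\ln^{(b-1)}q\ge64$.
> 2. Set $x_b=\ln^{(B'-b+1)}q$ for $1\le b\le B'$, and $I_1=[N]$.
> 3. For $b=1,\dots,B'-1$, let $I_{b+1}$ be the output of SHORTLIST$(2^{-b}\epsilon/10,\ 3x_b,\ 2^{-b}\delta)$ on $I_b$.
> 4. Return the assortment found by Algorithm 2 on $I_{B'}$ with inputs $(2^{-B'}\epsilon,\ 2^{-B'}\delta)$.

**Theorem 8.** *For all $m\le K\le N$, $B\ge1$ and $\epsilon,\delta\in(0,1)$, Algorithm 4 is $(\epsilon,\delta)$-correct. It uses at most $B$ batches and*
$$O\left(\frac N{m\epsilon^2}\Big(K\ln^{(B)}\frac NK+\ln\frac1\delta\Big)\right)$$
*pulls.*

The main step is the analysis of one batch.

**Lemma 9.** *SHORTLIST makes $O\big(N(K\ell+\ln(1/\delta))/(m\gamma^2)\big)$ pulls and returns between $K$ and $3e^{-\ell}N+10K\omega^2$ items. With probability at least $1-\delta$, these contain a $10\gamma$-optimal assortment.*

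*Proof.* Since $\omega\le\lceil N/K\rceil\le J$, the pull bound follows from (3) and Theorem 4. Step 5 keeps at most $K(2\omega+2)$ items. Step 6 keeps at least $K$ and at most $3e^{-\ell}N+3(K+1)\omega^2$. This gives the size bounds.

*The level.* With probability at least $1-\delta/2$ we have $|\hat\theta-\theta|\le\omega\gamma$. Condition on such a value of $\hat\theta$, which is independent of $\hat{\mathbf v}$. Then some $z\in Z$ satisfies $\theta-5\gamma<z\le\theta-4\gamma$. Fix this $z$.

Call an item *near* if $z\le r_i\le z+1/\omega$, and *far* if $r_i>z+1/\omega$. All rewards in $S_{\mathbf u}$ exceed $z+2\gamma$. So each item of $S_{\mathbf u}$ is near or far, and all of them are far when $\gamma\ge1/\omega$. Call a steady item $j$ *inflated* if
$$(r_j-z+3\gamma)(\hat v_j-u_j)>2\gamma u_j+\gamma/K.$$

*Three events.* We use Lemma 7 three times.

(i) If $\gamma<1/\omega$, every near item has $G_i\le h$, so $\Lambda_i=\omega L\ge K\omega+\ln(14/\delta)$. There are at most $e^{K\omega}$ sets of size at most $K$. Except with probability $4\delta/14$, all near items are steady and every set of at most $K$ near items is $1$-accurate at $z$.

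(ii) Except with probability $(2K+2^{K+1})e^{-L}\le\delta/14$, every subset of $S_{\mathbf u}$ is $1$-accurate at $z$.

(iii) Let $c$ be a class containing a far item of $S_{\mathbf u}$. All rewards in $c$ exceed $z$. By Markov's inequality, $c$ has $k_c$ or more unsteady items with probability at most $2e^{\ell-L}\le2e^{-K}\delta/14$. Any $k_c$ inflated items of $c$ form a set of steady items that is not $(k_c/K)$-accurate at level $z-3\gamma$. Such a set exists with probability at most
$$\binom{|c|}{k_c}\,2e^{-Lk_c/K}\le2e^{k_c(\ell+1)}e^{-k_c(\ell+2)}\frac\delta{14}\le2e^{-K}\frac\delta{14}.$$
There are at most $K$ such classes, and $4Ke^{-K}\le2$. Except with probability $2\delta/14$, each has fewer than $k_c$ unsteady items and fewer than $k_c$ inflated items.

The total failure probability is at most $\delta/2+7\delta/14=\delta$. Assume that no failure occurs, so that (2) holds.

*The exchange.* We turn $S_{\mathbf u}$ into a set $S'$ of kept items. Replace its near items by the same number of near items with the largest $(r_i-z)\hat v_i$. Call this set $S_1$; it is kept in Step 5. Let $S_2$ consist of the far items of $S_{\mathbf u}$ that are kept.

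Consider any remaining far item $i\in S_{\mathbf u}$, in class $c$. Step 6 keeps $3k_c$ items ranked at least as high as $i$. By (iii), at least $K$ of them are steady and not inflated. Since $|S_{\mathbf u}|\le K$, we can greedily assign to each such $i$ one of these items $j$, with all choices distinct and outside $S_1\cup S_2$.

Write $\rho_i=r_i-z_0$ and $d=z-z_0$. Then $0\le d\le3\omega\gamma$, $\rho_i>\max\{d,1/\omega\}$, and $\rho_i-\rho_j\le\omega^{-2}$. Since $\rho_i\hat v_i\le\rho_j\hat v_j$,
$$\begin{aligned}
(r_i-z)\hat v_i&=\Big(1-\frac d{\rho_i}\Big)\rho_i\hat v_i\le\Big(\rho_j-d+\frac{d(\rho_i-\rho_j)}{\rho_i}\Big)\hat v_j\\
&\le(r_j-z+3\gamma)\hat v_j\le(r_j-z+5\gamma)u_j+\frac\gamma K.
\end{aligned}$$

Let $S'$ consist of $S_1$, $S_2$ and the chosen items $j$. Combining (2), the last display, and the $1$-accuracy of $S_1$ and $S_2$ gives
$$z\le\sum_{j\in S'}(r_j-z+5\gamma)u_j+3\gamma.$$
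Corollary 2 with $y=z-5\gamma$ yields $R(S',\mathbf v)\ge\theta-10\gamma$. ∎

We now prove Theorem 8.

**Correctness.** Given the earlier batches, batch $b$ loses at most $2^{-b}\epsilon$ in attainable reward, except with probability $2^{-b}\delta$. This is Lemma 9 for $b<B'$ and Theorem 4 for $b=B'$. Summing over $b$ proves correctness.

**Pull Complexity.** Batch $b$ makes
$$O\left(\frac{|I_b|}{m\epsilon^2}\,4^b\Big(Kx_b+b+\ln\frac1\delta\Big)\right)$$
pulls. For the last batch this uses $\ln(eq)\le2x_{B'}$. By the choice of $B'$ we have $x_1\le\max\{\ln^{(B)}q,64\}$, so the first batch meets the claimed bound.

Suppose $B'\ge2$. Then $x_2\ge64$, $x_{b+1}=e^{x_b}$ and $x_{B'}=\ln q$. In particular, $8^b\le x_b\le\ln q$ for $b\ge2$. Lemma 9 and $\ln q\ge64$ give
$$|I_b|\le\frac{3N}{x_b^3}+10K(2+\ln q)^2\le\frac N{x_b^2}\qquad(b\ge2).$$
Batch $b\ge2$ therefore costs $O\big(2^{-b}N(K+\ln(1/\delta))/(m\epsilon^2)\big)$ pulls. Summing over $b$ proves Theorem 8.

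## 5 Lower Bound

Both algorithms are optimal. In this section $\epsilon\le1/32$ and $\delta\le1/10$, and correctness is required only for preferences in $(0,1]$.

**Theorem 10.** *If $N\ge4K$, every $(\epsilon,\delta)$-correct $B$-batch algorithm with test size $m$ has pull complexity*
$$\Omega\left(\frac N{m\epsilon^2}\Big(K\ln^{(B)}\frac NK+\ln\frac1\delta\Big)\right).$$

A sequential algorithm with $T$ pulls is a $T$-batch algorithm, so the theorem also covers sequential algorithms.

**Theorem 11.** *If $N\ge8K$, then for every test size the optimal pull complexity of an $(\epsilon,\delta)$-correct reward-blind algorithm is*
$$\Theta\left(\frac N{\epsilon^2}\Big(K\ln\frac{eN}K+\ln\frac1\delta\Big)\right).$$

As in [4], we plant $K$ slightly better items and compare with an instance in which one of them is ordinary. We show that the information about this item can grow by only one exponential per batch. For Theorem 11 we add popular items of low reward, which a reward-blind schedule cannot avoid. The proofs are in Appendix B.

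## 6 Concluding Remarks

First, the proof of Theorem 4 extends to any downward-closed family $\mathcal F$ of feasible assortments. With $h=1$, any partition of the items into $J$ feasible blocks can replace the sorted one, at a cost of at most $2n+1$ pulls per block. Taking $L=\ln(6|\mathcal F|/\delta)$ gives one batch of $O(J\ln(|\mathcal F|/\delta)/\epsilon^2)$ pulls.

Second, formula (1) cannot extend all the way to $K=N$. For $m=K=N$, Algorithm 2 may return $\{i:r_i>\theta_{\hat{\mathbf v}}\}$, which is also optimal for $\hat{\mathbf v}$. The union bound then involves only $S_{\mathbf u}$ and at most $N+1$ threshold sets, so one batch of $O(\ln(2N/\delta)/\epsilon^2)$ pulls suffices. We have not determined the batch complexity for $K>N/4$.

Third, our results are worst-case. Instance-sensitive bounds for a fixed number of batches remain open.

## Appendix A: Proof of Lemma 7

(a) Let $\beta=\gamma/(10G_i)\le1/10$. The count $Y_i$ is a sum of independent Bernoulli variables, with mean $\mu_i\le\bar\mu_i$. Bernstein's inequality and Lemma 5 give
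$$\Pr\big[|Y_i-\mu_i|>\beta\bar\mu_i\big]\le2e^{-\beta^2\bar\mu_i/3}\le2e^{-\Lambda_i}.$$
Outside this event, $|\max\{Y_i,M\}-\bar\mu_i|\le\beta\bar\mu_i$. Item $i$ is then steady, because $\beta/(1-\beta)\le\gamma/(9G_i)$.

(b) Put $\xi_i=X_i/\bar\mu_i$, so that $\mathbb E\xi_i=u_i$. We claim that for any fixed coefficients with $|a_i|\le10G_i$,
$$\Pr\Big[\sum_{i\in S}a_i(\xi_i-u_i)>\gamma u(S)+\gamma s\Big]\le e^{-\Lambda s}.\tag{4}$$
Let $\lambda=\Lambda/\gamma$ and $b_i=\lambda a_i/\bar\mu_i$. Lemma 5 gives $|b_i|\le1$ and $\bar\mu_ib_i^2\le\lambda\gamma$. The pulls are independent, and each has one outcome. Using $e^x-1\le x+x^2$ for $|x|\le1$,
$$\begin{aligned}
\mathbb E\,e^{\lambda\sum_{i\in S}a_i\xi_i}&=\prod_{\text{pulls }V}\Big(1+\sum_{i\in S\cap V}p_i(V)(e^{b_i}-1)\Big)\\
&\le\exp\Big(\sum_{i\in S}u_i\bar\mu_i(b_i+b_i^2)\Big)\le\exp\Big(\lambda\sum_{i\in S}a_iu_i+\lambda\gamma u(S)\Big).
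\end{aligned}$$
Markov's inequality proves (4).

Now let $g_i=r_i-z\in[0,9G_i]$. A steady item satisfies $(g_i-\gamma)\xi_i\le g_i\hat v_i\le(g_i+\gamma)\xi_i$. Applying (4) with $a_i=g_i+\gamma$ and with $a_i=\gamma-g_i$ gives the two sides of $s$-accuracy. ∎

## Appendix B: Proofs of Theorems 10 and 11

**The instances.** Let $\alpha=32\epsilon\le1$. Fix $N'\ge4K$ items of reward $1$, called *candidates*. Any other item is a *decoy*, with reward $1/3$ and preference $1$. For a set $D$ of candidates, let $\mathbf v^D$ give preference $(1+\alpha)/(2K)$ to the members of $D$ and $1/(2K)$ to the other candidates.

Let $f(x)=x/(1+x)$. Suppose $|A|=K$, $|S|\le K$ and $|S\cap A|\le3K/4$. Decoys cannot raise an expected reward above $f(1/2)=1/3$, so
$$\theta_{\mathbf v^A}-R(S,\mathbf v^A)\ge f\Big(\frac{1+\alpha}2\Big)-f\Big(\frac{1+3\alpha/4}2\Big)\ge\frac\alpha{30}>\epsilon.\tag{5}$$

Let $d(S)$ be the number of decoys in $S$. The *load* of $S$ is its number of candidates divided by $1+d(S)$. Put $\kappa(S)=\alpha^2/\big(2K(1+d(S))\big)$.

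Let $p,p'$ be the outcome distributions of $S$ under positive preferences $\mathbf v,\mathbf v'$. With $\rho_i=v'_i/v_i$ and $\rho_0=1$,
$$\chi^2(p'\|p)=\frac{\operatorname{Var}_p\rho}{(\mathbb E_p\rho)^2}\le\frac{\mathbb E_p(\rho-1)^2}{(\mathbb E_p\rho)^2}=\frac{1+v(S)}{(1+v'(S))^2}\sum_{i\in S}\frac{(v_i'-v_i)^2}{v_i}.$$
Take $\mathbf v=\mathbf v^D$ and $\mathbf v'=\mathbf v^{D'}$ with $D\subseteq D'$. Then $1+d(S)\le1+v(S)\le1+v'(S)\le(1+\alpha)(1+v(S))$. Applying the display in both directions gives
$$\chi^2(p'\|p),\ \chi^2(p\|p')\ \le\ \kappa(S)\,|S\cap(D'\setminus D)|.\tag{6}$$
The same bound holds for both KL divergences, since $\mathrm{KL}\le\chi^2$.

**Lemma 12.** *Consider a $B$-batch algorithm with finite pull complexity that is $(\epsilon,\delta)$-correct on these instances. If the expected total load of its pulls is at most $\Gamma$ under every $\mathbf v^D$, then*
$$\Gamma=\Omega\left(\frac{N'}{\epsilon^2}\Big(K\ln^{(B)}\frac{N'}K+\ln\frac1\delta\Big)\right).$$

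*Proof.* Draw a uniform $K$-set $A$ of candidates and a uniform $a\in A$. Let $P$, $Q$ and $P_0$ be the joint laws of $(A,a)$ and the run when the preferences are $\mathbf v^A$, $\mathbf v^{A\setminus\{a\}}$ and $\mathbf v^\emptyset$, respectively. Let $\hat S$ be the output, which we may assume has size at most $K$. Put $q=N'/K$.

*The confidence term.* Let $F=\{|\hat S\cap A|\le3K/4\}$. By (5), $P(F)\le\delta$. Under $P_0$ the run is independent of $A$, so $\mathbb E|\hat S\cap A|\le K/4$ and $P_0(F)\ge2/3$. The chain rule, (6) and data processing give
$$\frac{\alpha^2\Gamma}{2N'}\ge\mathrm{KL}(P_0\|P)\ge\frac23\ln\frac1\delta-\ln2\ge\frac13\ln\frac1\delta.\tag{7}$$

*The batch term.* Let $W_b$ be the sum of $\kappa(S)$ over the pulls $S\ni a$ in the first $b$ batches. Under $Q$, given $A\setminus\{a\}$ and the run, $a$ is uniform on $N'-K+1$ candidates. Hence
$$\mathbb E_QW_B\le\tau:=\frac{\alpha^2\Gamma}{2K(N'-K+1)}.$$
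For the same reason, the event $E=\{a\in\hat S\}$ has $Q(E)\le K/(N'-K+1)\le\min\{1/3,2/q\}$. By (5), $P(E)\ge\frac34(1-\delta)\ge\frac23$. Since $\mathrm{KL}(Q\|P)\le\tau$ by (6), Pinsker's inequality gives $\tau\ge2/9$.

Let $\mathcal H_b$ be generated by $A$, $a$, the private randomness, and the outcomes of the first $b$ batches. Let $\Phi_b$ be the likelihood ratio $dP/dQ$ on $\mathcal H_b$. The variable $W_b$ is $\mathcal H_{b-1}$-measurable, and (6) gives
$$\mathbb E_Q[\Phi_b^2\mid\mathcal H_{b-1}]\le\Phi_{b-1}^2e^{W_b-W_{b-1}}.$$
Thus $\mathbb E_Q[\Phi_b^2e^{-W_b}]\le1$. By Cauchy–Schwarz,
$$P(H)^2\le e^wQ(H)\quad\text{whenever }H\in\mathcal H_b\text{ and }H\subseteq\{W_b\le w\}.\tag{8}$$

Put $\bar\tau=\max\{\tau,1\}$, $w_0=0$ and $w_b=9\cdot4^b\bar\tau e^{w_{b-1}}$. The event $H_b=\{W_{b-1}\le w_{b-1},\ W_b>w_b\}$ lies in $\mathcal H_{b-1}$. Markov's inequality gives $Q(H_b)\le\bar\tau/w_b$, so $P(H_b)\le2^{-b}/3$ by (8). Summing over $b$ gives $P(W_B>w_B)\le1/3$.

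It follows that $P(E\cap\{W_B\le w_B\})\ge1/3$. Applying (8) to this event gives $q\le18e^{w_B}\le e^{2w_B}$. For $b\ge1$ we have $w_b\ge9\cdot4^b\bar\tau\ge36$, and so $2w_{b+1}\le8w_be^{w_b}\le e^{2w_b}$. Taking logarithms $B$ times,
$$\ln^{(B)}q\le2w_1=72\bar\tau\le324\,\tau.$$
Together with (7), this proves the lemma. ∎

**Proof of Theorem 10.** Use no decoys. Every pull has load at most $m$, so Lemma 12 applies with $N'=N$ and $\Gamma=mT$, where $T$ is the pull complexity. ∎

**Proof of Theorem 11.** For the upper bound, Algorithm 2 with $m=1$ pulls each singleton at most $\lceil n\rceil$ times. Pulling each exactly $\lceil n\rceil$ times and discarding the surplus is reward-blind.

For the lower bound, group the items into $N'=\lfloor N/2\rfloor$ pairs. Independently in each pair, make a uniformly random member the candidate and the other a decoy. A leftover item is a decoy and forms its own group.

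Fix a set $S$ of size $s$ and an item $i\in S$, and condition on $i$ being a candidate. The set $S\setminus\{i\}$ meets at least $k=\lceil(s-1)/2\rceil$ groups. Each of them independently puts a decoy in $S$ with probability at least $1/2$. Therefore
$$\mathbb E\Big[\frac1{1+d(S)}\ \Big|\ i\text{ is a candidate}\Big]\le\mathbb E\,\frac1{1+\mathrm{Bin}(k,1/2)}\le\frac2{k+1}\le\frac4{s+1}.$$
Each item is a candidate with probability at most $1/2$, so the expected load of $S$ is at most $2$.

The list of a reward-blind algorithm is independent of the choice of decoys and of the preferences. If it has at most $T$ pulls, then some choice of decoys makes its expected total load at most $2T$ under every $\mathbf v^D$. Lemma 12 with $B=1$ and $\Gamma=2T$ completes the proof. ∎
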